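# Exact one-shot distillation using catalysts of finite resource

Claude

*Autonomous unpublished manuscript*

## Abstract

Resource distillation turns noisy quantum states into pure ones. No-go theorems forbid doing this exactly from a full-rank source, even with small success probability. Fang and Liu showed that catalysts give constant overhead at every error $\varepsilon>0$, but their catalysts grow without bound as $\varepsilon\to0$. Here we show that a finite amount of resource suffices once a heralded failure is allowed. For every distillable state $\rho$ and all large $k$, we construct an infinite-dimensional catalyst of finite entanglement with which local operations and classical communication turn $k$ copies of $\rho$ into a *perfect* Bell pair with probability $1-2^{-\Omega(k)}$. The catalyst is returned exactly and without correlations, on success and on failure. Finite-dimensional versions, returned exactly on average over the two outcomes, reach every $\varepsilon>0$ with bounded entanglement. For a full-rank source and fixed, sufficiently large $k$, the least entanglement of a finite catalyst is $\Theta(\log\frac1{f+\varepsilon})$, where $f$ is the allowed failure probability. The same results hold for magic under stabilizer-preserving operations, which answers a question of Fang and Liu for that class. For $T$-state distillation from a full-rank source by Clifford circuits, at fixed overhead and success probability, we prove instead that the mean length of the catalyst must diverge as $\varepsilon\to0$.

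## 1 Introduction

Quantum communication and fault-tolerant computation need nearly pure entangled states and magic states, while physical devices supply noisy ones. Distillation bridges this gap [1, 2], but it is subject to a basic limitation. Finitely many copies of a full-rank state never yield an exactly pure resource state, even probabilistically [3, 4]. At fixed success probability, one output with error $\varepsilon$ costs $\Omega(\log(1/\varepsilon))$ inputs [4].

Fang and Liu [5] showed that a catalyst removes this logarithm. They combined the cyclic catalyst of Duan et al. [6] with constant-rate protocols such as that of Ref. [7], and obtained one-shot distillation with constant overhead. Their catalyst stores a whole batch of the underlying protocol, so it grows as $\varepsilon\to0$. They asked how small a catalyst can be. In particular, they asked whether a finite amount of magic can achieve vanishing error or vanishing residual correlations.

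The known results point towards a negative answer. Rubboli and Tomamichel [8] proved that the relative entropy of resource of the catalyst is $\Omega(\log(1/\varepsilon))$ whenever the transformation increases a suitable additive Rényi monotone. Masajada, Philip and Streltsov [9] proved a related divergence for distillation with vanishing correlations at rates that obey an exponential strong converse. A finite pure catalyst cannot turn a depolarized state deterministically into a pure entangled one [10, Proposition 38]. A finite catalyst that is returned uncorrelated on a spanning family of inputs does not enlarge the set of achievable outputs [11, Lemma 5]. Correlated catalysts also cannot raise the distillable entanglement [12].

In this work we show that the resource needed in the catalyst is set by the *failure probability*, and that the error on success can then be taken all the way to zero. A catalyst of finite entanglement converts the noise of any distillable source into heralded erasure. The mechanism is interference: a very weakly entangled pure state cancels the error amplitude that an ordinary purification protocol leaves behind. We also prove matching lower bounds and treat magic. The table summarizes the results for a full-rank source and fixed, sufficiently large overhead, as $\varepsilon\to0$.

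| Operations | Success probability | Optimal finite catalyst |
|---|---|---|
| LOCC or stabilizer-preserving | $1$ | $\Theta(\log(1/\varepsilon))$ entanglement or magic |
| LOCC or stabilizer-preserving | any fixed $p<1$ | bounded mean length, hence bounded entanglement or magic |
| Clifford circuits, $T$-state target | any fixed $p>0$ | unbounded mean length |

## 2 Results

### 2.1 Preliminaries: heralded catalysis and catalyst size

Logarithms are to base two, and $\Delta$ is the trace distance. We distill a pure target $\phi$ from a finite-dimensional source $\rho$ in two settings.

* **Entanglement.** The source has distillable entanglement $E_D(\rho)>0$, and $\phi$ is a Bell pair $\Phi$. The free states are the separable states. The free instruments are finite-round local operations and classical communication (LOCC), with countably many outcomes allowed.
* **Magic.** The source is any state of qubits that is not a stabilizer mixture, and $\phi$ is any pure non-stabilizer state. The free states are the stabilizer mixtures. An instrument is free if each branch maps free states to multiples of free states. This stabilizer-preserving class is the class $\mathscr O_{\rm sub}$ of Ref. [5]. It is larger than the class of Clifford circuits, which we treat in Sec. 2.4.

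**Definition 1.** A *catalytic protocol* with overhead $k$, success probability $p$ and error $\varepsilon$ consists of a catalyst $\omega_A$ and a free instrument with success branch $\mathcal L$ and failure branch $\mathcal G$, such that
$$
\mathcal L(\rho^{\otimes k}\otimes\omega)=p\,\nu_{SA},\qquad \Delta(\nu_S,\phi)\le\varepsilon,\qquad p\,\nu_A+\mathcal G(\rho^{\otimes k}\otimes\omega)=\omega .
$$

The last condition makes the catalyst reusable indefinitely. It is the sense in which the catalyst is reused in the spacetime trade-off of Ref. [5], whose formal definition instead asks for return conditioned on success. For our purposes that condition alone would be too weak, since a stock holding a geometrically distributed number of targets meets it with no source at all. Theorem 2 satisfies both conditions.

The catalyst lives in a semi-infinite row of qubits, one row per party. A basis is given by the bit strings with finitely many ones. The *length* $L$ of a basis state is the position of its last one, maximized over the parties. Following Ref. [13], the *mean length* is $\bar L(\omega)=\operatorname{Tr}[\omega L]$. A catalyst is *finite*, with $s$ qubits, if it is supported on $L\le s$. It is *localized* if $\Pr_\omega[L>s]$ decays exponentially in $s$.

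Mean length controls the relative entropy of resource, which is the measure used in Ref. [8]:
$$
\mathfrak D(\omega):=\inf_{\sigma\ \rm free}D(\omega\|\sigma)\le 4\bar L(\omega)+2. \tag{1}
$$
To see this, take on each row the diagonal state with weights $\frac23 4^{-L}$. The same choice bounds the entropy of $\omega$ and of each party's marginal. A localized catalyst therefore has finite entropy and finite entanglement or magic.

### 2.2 General theory: exact catalytic distillation

Our main result removes both the error and the correlations. All proofs are in the Methods section.

**Theorem 2.** In either setting there are constants $k_0,c_0>0$, depending only on $\rho$ and $\phi$, with the following property. For every $k\ge k_0$ there are a localized catalyst $\omega$ and a free instrument such that
$$
\mathcal L(\rho^{\otimes k}\otimes\omega)=p\,\phi\otimes\omega,\qquad \mathcal G(\rho^{\otimes k}\otimes\omega)=(1-p)\,\omega, \tag{2}
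$$
with $p=1-2^{-c_0k}$.

If the catalyst may be correlated with the success flag, exactness costs nothing in entanglement yield. Let $R^*=E_D(\rho)$ for entanglement. For magic, let $R^*>0$ be the constant defined in the proof of Lemma 11.

**Theorem 3.** In either setting, for every $k\ge1$ and $0<p<\min\{1,kR^*\}$, there is a catalytic protocol with overhead $k$, zero error, success probability at least $p$, and a localized catalyst. If $kR^*>1$, its mean length is $O(\log\frac1{1-p})$ as $p\to1$.

Taking $k=1$ gives the unit-overhead protocols of Ref. [5] a zero-error counterpart. For entanglement, both theorems rest on the following fact.

**Lemma 4.** Let $N>2r\ge2$ and $w=2^{-r}$, with $N,r$ integers. Suppose Alice and Bob share any state $\xi$ of $N$ qubit pairs, together with the *seed*
$$
|\tau\rangle=\sqrt{1-w}\,|00\rangle|0\cdots0\rangle+\sqrt w\,|11\rangle|\Phi\rangle^{\otimes 2N}.
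$$
An LOCC protocol, independent of $\xi$, succeeds with probability at least $(1-w)^2\operatorname{Tr}[\xi\,\Phi^{\otimes N}]$ and then outputs exactly $\Phi^{\otimes(N-2r)}$.

When $r$ is a small fixed fraction of $N$, the entanglement of the seed is exponentially small. Its Schmidt rank is large, however, and the protocol consumes it. Our catalyst therefore contains a battery of infinite Schmidt rank but finite entanglement. A seed is split off the battery, and a few of the resulting perfect pairs restore it. After a failure, the weakened battery supplies a weaker seed, which is used on a larger block.

### 2.3 Finite catalysts and optimality

The resource bound survives truncation to finitely many qubits.

**Theorem 5.** Fix a protocol constructed for Theorem 2 or 3, with catalyst $\omega$. For every $0<\varepsilon\le1/2$ there is a catalytic protocol with the same overhead and error at most $\varepsilon$, whose catalyst $\omega_\varepsilon$ has $O(\log(1/\varepsilon))$ qubits and satisfies
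$$\bar L(\omega_\varepsilon)\le\bar L(\omega)+1 .$$
Its joint output state on flag, target and catalyst is within $\varepsilon$ of the original one.

For full-rank sources, these constructions have the best possible scaling in the following respects.

**Theorem 6.** Let $\rho$ have full rank, dimension $d$ and least eigenvalue $\lambda_{\min}$. Fix $k$.

1. In either setting, every catalytic protocol has $\mathfrak D(\omega)=\Omega(\log\frac1{1-p+\varepsilon})$ as $1-p+\varepsilon\to0$.
2. In either setting, Eq. (2) forces $1-p\ge(d\lambda_{\min})^k$.
3. For entanglement at fixed $p>0$, a finite catalyst needs $\Omega(\log(1/\varepsilon))$ qubits. In particular, zero error requires infinite dimension.

**Corollary 7.** In either setting, let $\rho$ have full rank and fix $k$ with $kR^*>1$. Consider finite catalysts that achieve failure probability at most $f\ge0$ and error at most $\varepsilon>0$. The infima of $\mathfrak D(\omega)$ and of $\bar L(\omega)$ over these catalysts are both
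$$\Theta\Big(\log\frac1{f+\varepsilon}\Big)\qquad\text{as } f+\varepsilon\to0 .$$

### 2.4 Applications in magic state distillation

Theorems 2, 5 and 6 answer the question of Ref. [5] for stabilizer-preserving operations.

**Corollary 8.** In the magic setting, for every $p<1$ there are finite catalysts of bounded relative entropy of magic that achieve constant overhead and success probability at least $p$, while the error and the residual correlations both tend to zero. For $p=1$ and a full-rank source, no such family exists.

The question was motivated by the non-multiplicativity of the stabilizer fidelity. That property plays no role in either half of the answer.

A *Clifford circuit* is a finite adaptive sequence of Clifford unitaries and Pauli measurements, with stabilizer ancillas, classical randomness and discarding. Such circuits are the usual counterpart of LOCC for magic. Nevertheless, Theorem 5 has no analogue for them.

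**Theorem 9.** Let $\rho$ be a full-rank state of qubits and let $\phi=|T\rangle\langle T|$, where $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$. Fix $k$, $p>0$ and $L_0\ge1$. There is $\varepsilon_0>0$ such that no Clifford circuit with a finite catalyst of mean length at most $L_0$ achieves overhead $k$, success probability at least $p$ and error at most $\varepsilon_0$.

The constant $\varepsilon_0$ does not depend on the number of catalyst qubits or on the size of the circuit.

## 3 Discussion

We have shown that heralded catalytic distillation can be exact with a catalyst of finite resource, under LOCC and under stabilizer-preserving operations. For entanglement, the logarithm in the no-go theorem reappears in the Schmidt rank of the catalyst, while its entanglement depends only on the failure probability.

Exact outputs presuppose an exact catalyst and ideal free operations. An error in preparing the catalyst does not accumulate, however. By data processing, a catalyst prepared within $\delta$ of $\omega$ gives an output stream within $\delta$ of the ideal one, however long the stream is.

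One case remains open. Theorem 9 bounds the mean length, which can be much larger than the relative entropy of magic. We do not know whether heralded Clifford circuits can reach vanishing error at constant overhead and success probability with long catalysts of bounded relative entropy of magic.

## 4 Methods

Throughout this section, $\zeta=\rho^{\otimes k}$.

### 4.1 Proof of Lemma 4

We combine a standard purity test [1, 14] with a linear combination of isometries [15]. Weakly entangled states were used to implement near-identity nonlocal operations in Ref. [16].

*The test.* Give Alice a register with a basis vector $|U\rangle$ for each $N$-qubit Clifford unitary up to phase, and one more vector $|\bot\rangle$. She measures this register and rejects on $\bot$. On outcome $U$, the parties apply $U\otimes\bar U$ and measure the last $2r$ pairs in the computational basis. They accept if their strings agree.

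Let $P_=$ project onto agreeing strings. The acceptance projector is $P_{\rm good}+P_{\rm bad}$, where
$$
P_{\rm good}=\sum_U|U\rangle\langle U|\otimes(U\otimes\bar U)^\dagger\big(\Phi^{\otimes(N-2r)}\otimes P_=\big)(U\otimes\bar U)
$$
and $P_{\rm bad}$ has $I-\Phi^{\otimes(N-2r)}$ in place of $\Phi^{\otimes(N-2r)}$.

Let $V_0$ be the local isometry that appends the uniform superposition of the vectors $|U\rangle$. Put $W=P_{\rm bad}V_0$. The Clifford group is a 2-design, so
$$
W^\dagger W=\frac{(4^{N-2r}-1)4^r}{4^N-1}\,(I-\Phi^{\otimes N})\le w^2I .
$$

*The cancellation.* With $\alpha=(1-w)/w$, the operator
$$
V_1=-\alpha W+|\bot\rangle\otimes\sqrt{I-\alpha^2W^\dagger W}
$$
is therefore an isometry. The combination $K=(1-w)V_0+wV_1$ satisfies
$$
P_{\rm bad}K=0,\qquad P_{\rm good}K=(1-w)P_{\rm good}V_0 .
$$
If the parties apply the Kraus operator $K$ and then pass the test, they hold exactly $\Phi^{\otimes(N-2r)}$. Since $V_0^\dagger P_{\rm good}V_0\ge\Phi^{\otimes N}$, this happens with at least the stated probability.

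*Implementing $K$.* Call the first two qubits of the seed the flags. Each party acts coherently, controlled on its own flag. On flag 1, Bob teleports his $N$ qubits to Alice, she applies $V_1$, and she teleports them back. On flag 0, Alice applies $V_0$ and both teleportation messages are random dummies.

Explicitly, the sender's measurement operator for message $y\in\{0,1\}^{2N}$ is
$$
2^{-N}|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes|0\cdots0\rangle\langle\Phi_y| ,
$$
where $\{|\Phi_y\rangle\}$ is the Bell basis. After the receiver's controlled Pauli correction, each message has amplitude $2^{-N}$ in both branches. Controlled swaps return the data to their original registers and leave all auxiliary qubits in $|0\rangle$. An input vector $x$ thus becomes
$$\sqrt{1-w}\,|00\rangle V_0x+\sqrt w\,|11\rangle V_1x .$$

Bob now measures his flag in the $X$ basis, and Alice corrects the sign. She measures her flag in a basis containing $\sqrt{1-w}|0\rangle+\sqrt w|1\rangle$. That outcome applies $K$, and the other outcome is declared a failure. ∎

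### 4.2 Proof of Theorems 2 and 3

The proof requires two lemmas. The first constructs the battery. Its long Schmidt tail is in the spirit of embezzling states [17] and of Ref. [18].

We describe bipartite pure states by their squared Schmidt coefficients. Write $a\preceq b$ if $a$ is a countable convex combination $\sum_ic_i\,\pi_i(b)$ of injective relabelings of $b$. Nielsen's protocol [19] then converts $a$ to $b$ exactly. Alice measures with the operators
$$\sqrt{c_i}\sum_{y:\,b_y>0}\sqrt{b_y/a_{\pi_i(y)}}\;|y\rangle\langle\pi_i(y)|,$$
and Bob undoes $\pi_i$.

The relation $\preceq$ is transitive and respects scaling, $\oplus$ and $\otimes$. It allows any collection of entries to be merged into one. Let $u_i$ be the uniform distribution on $2^i$ points, which represents $i$ Bell pairs. Averaging over cyclic shifts shows that $u_i\preceq b$ for every distribution $b$ on at most $2^i$ points.

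For $0<q<1$, define
$$
v=\bigoplus_{i\ge0}(1-q)q^i\,u_i,\qquad B_n=(1-q^n)\oplus q^nv\quad(n\ge0).
$$
Store the first entry of $B_n$ on the all-zero string and $u_i$ on the strings of length $i+1$. Then $\Pr[L>s]\le q^s$ for every $B_n$.

**Lemma 10.** For all $n,\ell\ge0$ and $0\le w\le(1-q)q^{n+\ell+3}$,
$$
B_0\preceq B_n,\qquad B_n\otimes u_n\preceq B_0,\qquad B_n\preceq B_{n+3}\otimes\big((1-w)\oplus w\,u_\ell\big).
$$

*Proof.* The vector $v=B_0$ is self-similar:
$$
v=v_{<n}\oplus q^n\,u_n\otimes v, \tag{3}
$$
where $v_{<n}$ has $2^n-1$ entries of total weight $1-q^n$. Merging entries gives the first relation. The second follows from $(1-q^n)u_n\preceq v_{<n}$.

For the third, put $t=q^{n+3}$, $\theta_1=q(1-w)$ and $\theta_2=w/q^{n+\ell+3}$. Then $\theta_1+\theta_2\le1$, so $u_2\preceq(\theta_1,\theta_2,1-\theta_1-\theta_2)$. Let $*$ denote a single entry that carries the remaining weight. Using Eq. (3) twice,
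$$
\begin{aligned}
B_n&\preceq *\oplus q^{n+2}u_2\otimes v\\
&\preceq *\oplus q^{n+2}\theta_1v\oplus q^{n+2}\theta_2v\\
&\preceq *\oplus(1-w)t\,v\oplus w\,u_{\ell+1}\otimes v .
\end{aligned}
$$
The first two summands in the last line form $(1-w)B_{n+3}$. In the third, use $u_{\ell+1}=u_\ell\otimes u_1$ and $u_1\otimes v\preceq(1-t)v\oplus tv\preceq B_{n+3}$. ∎

The next lemma contains everything we need from either setting.

**Lemma 11.** Let $0<R<R^*$. There are constants $c,n_0>0$ and states $b_0,b_1,\dots$, localized uniformly in the index, such that:

(a) For all $i,j\ge0$, $n\ge2^jn_0$ and $0\le m\le Rn$, a free instrument maps $b_j\otimes\rho^{\otimes n}$ to exactly $b_i\otimes\phi^{\otimes m}$ on success and to exactly $b_{j+1}$ on failure. The failure probability is at most $2^{-cn}$ and does not depend on $i$ or $m$.

(b) Any state of length at most $s$ can be prepared by a free operation from $O(s)$ copies of $\rho$, with error at most $2^{-s}$ and output length at most $s$.

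*Proof for entanglement.* Fix $R<R'<E_D(\rho)$. For large $n$, LOCC turns $\rho^{\otimes n}$ into $N=\lfloor R'n\rfloor$ pairs with fidelity $1-2^{-\Omega(n)}$. This is standard. One distills blocks of fixed size to high fidelity, twirls them to Bell-diagonal form, and applies hashing [1] to the independent blocks. Atypical error strings and hash collisions are both exponentially unlikely. Teleportation then gives (b).

For (a), put $r=\lfloor(R'-R)n/4\rfloor$, $\log(1/q)=(R'-R)/(16R')$ and $b_j=B_{3j}$. If $n_0$ is large and $n\ge2^jn_0$, then
$$
N-2r\ge Rn+3j+3,\qquad 2^{-r}\le(1-q)q^{3N}\le(1-q)q^{3j+2N+3}.
$$
Lemma 10 with $\ell=2N$ thus converts $b_j$ into $b_{j+1}$ and the seed of Lemma 4. Apply Lemma 4 to the $N$ distilled pairs. It fails with probability $2^{-\Omega(n)}$, and in that case $b_{j+1}$ is left intact. On success, use $3j+3$ perfect pairs to convert $b_{j+1}$ to $b_0$. Then convert $b_0$ to $b_i$ and keep $m$ of the remaining pairs.

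*Proof for magic.* We use measure-and-prepare maps of the kind in Ref. [20], with a test built from free measurements as in Ref. [21].

By convex separation there is a Pauli expansion $O=\sum_Po_PP$ with $\sum_P|o_P|=1$, $\operatorname{Tr}[O\rho]=2\mu>0$, and $\operatorname{Tr}[O\sigma]\le0$ for all free $\sigma$. On each of $n$ copies, measure $\operatorname{sgn}(o_P)P$ with probability $|o_P|$. Accept if the mean outcome is at least $\mu$, and call this effect $M_n$. A stabilizer mixture remains one after conditioning on Pauli outcomes. The Azuma–Hoeffding inequality therefore gives $c>0$ such that
$$
\operatorname{Tr}[M_n\rho^{\otimes n}]\ge1-2^{-cn},\qquad \operatorname{Tr}[M_n\sigma]\le2^{-cn}\quad\text{for all free }\sigma .
$$

Let $\pi_s$ be the maximally mixed state of $s$ qubits. Each operator $I\pm P$ is a multiple of a free state. Hence, for any $s$-qubit state $\xi$,
$$
\xi+\beta\pi_s\ \text{ is a multiple of a free state whenever }\ \beta\ge\sum_{P\ne I}|\operatorname{Tr}[P\xi]|-1. \tag{4}
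$$
In particular $\beta=4^s$ suffices. So the channel $Y\mapsto\operatorname{Tr}[M_nY]\,\xi+\operatorname{Tr}[(I-M_n)Y]\,\pi_s$ proves (b) for a suitable $n=O(s)$.

For (a), let $\phi$ have $g$ qubits, and put $R^*=c/(4g)$ and $n_0=16/c$. Let $b_j$ be the projector onto $\sqrt{1-x_j^2}\,|0\rangle+x_j|1\rangle$, where $x_j=4\cdot16^{-2^j}$. Write $z(Y)=\operatorname{Tr}[((I-b_j)\otimes I)Y]$. The two branches of the instrument are
$$
\begin{aligned}
Y&\mapsto\operatorname{Tr}[(b_j\otimes M_n)Y]\;b_i\otimes\phi^{\otimes m}+\tfrac12z(Y)\,\pi_{gm+1},\\
Y&\mapsto\operatorname{Tr}[(b_j\otimes(I-M_n))Y]\;b_{j+1}+\tfrac12z(Y)\,\pi_1 .
\end{aligned}
$$
Their traces sum to $\operatorname{Tr}Y$. On $b_j\otimes\rho^{\otimes n}$ we have $z=0$, so they act as claimed.

Now let $Y$ be free. Since $x_j\le1/4$, the stabilizer state closest to $b_j$ is $|0\rangle$, so $z(Y)\ge x_j^2$. By Eq. (4), the first branch is free because
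$$4^{gm+1}2^{-cn}\le4\cdot2^{-cn/2}\le x_j^2/2 .$$
The second is free because $\beta=2x_{j+1}=x_j^2/2$ suffices for $b_{j+1}$. ∎

**Construction of the catalyst.** We extend the clock of Refs. [5, 6] to stages of unbounded duration. Choose an integer $T$ with $kT\ge n_0$ and $h_0:=2^{-ckT/2}\le1/8$. Put
$$
T_j=2^jT,\qquad h_j=h_0^{2^j},\qquad H_j=\prod_{i<j}h_i=h_0^{2^j-1}.
$$

Stage $j$ lasts $T_j$ rounds. It starts with the battery $b_j$, a classical *schedule* $y\in\{0,1\}^{T_j}$ drawn from a law $\mu_j$, and a stock of $|y|$ perfect targets, where $|y|$ is the number of ones. Each round plays the next bit of the schedule and erases it. On a 1 the protocol emits a target, and on a 0 it announces failure. Incoming copies of $\zeta$ are stored.

We require that, for all $j$,
$$
h_j\,\mu_{j+1}(\mathbf 0)\ge2^{-ckT_j},\qquad |y|\le RkT_j\ \text{ on the supports of }\mu_0\text{ and }\mu_{j+1}. \tag{5}
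$$

At the end of stage $j$ we want the next stage and schedule to have the law
$$Q_j(0,y)=(1-h_j)\mu_0(y),\qquad Q_j(j+1,y)=h_j\mu_{j+1}(y).$$
Let $\eta$ be the failure probability in Lemma 11(a) for $n=kT_j$. By Eq. (5), we can write $Q_j=\eta\,\delta_{(j+1,\mathbf 0)}+(1-\eta)Q_j'$ for a probability law $Q_j'$. Sample $(i,y)$ from $Q_j'$ and apply Lemma 11(a) with $m=|y|$. If it fails, enter stage $j+1$ with the all-zero schedule. This realizes $Q_j$ exactly, with the correct battery and stock.

The catalyst is
$$
\omega=\frac1Z\sum_{j\ge0}H_j\sum_{t=1}^{T_j}\ \mathbb E_{y\sim\mu_j}\ [j,t,y_{>t}]\otimes\zeta^{\otimes(t-1)}\otimes\phi^{\otimes|y_{>t}|}\otimes b_j ,\qquad Z=\sum_jH_jT_j .
$$
Here $[\,\cdot\,]$ is a classical label, held by every party in a prefix-free encoding of $O(T_j)$ bits. We leave the first qubit of each row blank for later use.

One round acts as follows. If $t<T_j$, store the new $\zeta$, play $y_{t+1}$ and increase $t$. If $t=T_j$, the stock is empty and $T_j$ copies of $\zeta$ are available. Perform the transition above, play the first bit of the new schedule, and set $t=1$. On an invalid label, reset everything and announce failure.

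This instrument is free. It reads the label, discards the qubits that should be blank, and otherwise only moves registers or applies Lemma 11(a) to *all* remaining qubits. In particular, we never tensor a stabilizer-preserving map with an identity.

*Return of the catalyst.* The weight entering stage $j+1$ is $H_jh_j=H_{j+1}$. The weight entering stage $0$ is $\sum_jH_j(1-h_j)=1=H_0$. Within each stage the terms advance by one step. So the catalyst marginal after a round is exactly $\omega$. Every emitted state is exactly $\phi$.

*Size.* Stage $j$ occupies $O(T_j)$ qubits followed by $b_j$. Its weight is at most $2^jh_0^{2^j-1}$, which decays exponentially in $T_j$. Thus $\omega$ is localized, and
$$\bar L(\omega)=O\Big(T\sum_j(4h_0)^j\Big)=O(T).$$

*Theorem 2.* Fix $R=R^*/2$ and let $k\ge2/R$. Put $1-p=2^{-ck/4}$, and let every $\mu_j$ consist of independent bits with mean $p$. Then $h_j(1-p)^{2T_j}=2^{-ckT_j}$ and $|y|\le2T_j\le RkT_j$, so Eq. (5) holds. The bit just played is independent of the new label $(j,t,y_{>t})$, and that label determines the state of the catalyst. This proves Eq. (2).

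*Theorem 3.* Choose $R<R^*$ with $kR>p$. Let $\mu_0$ be concentrated on one schedule with $m=\min\{T,\lfloor RkT\rfloor\}$ ones. Let every other $\mu_j$ be concentrated on $\mathbf 0$. Equation (5) holds, and the success probability is
$$m/Z\ge(1-2h_0)\,m/T .$$
This tends to $\min\{1,kR\}$ as $T\to\infty$. If $kR^*>1$, fix $R$ with $kR>1$. Then $m=T$ and the failure probability is at most $2h_0$, so $T=O(\log\frac1{1-p})$ suffices. ∎

### 4.3 Proof of Theorem 5

Let $\Gamma(X)=\operatorname{Tr}_S\mathcal L(\zeta\otimes X)+\mathcal G(\zeta\otimes X)$, so that $\Gamma(\omega)=\omega$. Let $\mathcal R$ reset all catalyst qubits beyond position $s$ to $|0\rangle$. This operation is free and does not increase the mean length. By localization and the gentle measurement lemma,
$$\delta:=\max\{\Delta(\mathcal R(\omega),\omega),2^{-s}\}=2^{-\Omega(s)} .$$

The new protocol has two modes, recorded in the reserved first qubit.

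* In *preparation mode* it announces failure and collects inputs for $n=O(s)$ rounds. In the last of these it uses Lemma 11(b) to prepare a state $\xi$ within $\delta$ of $\mathcal R(\omega)$, and switches to running mode.
* In *running mode* it applies the original instrument followed by $\mathcal R$. With probability $\kappa=\sqrt\delta$ it then discards the catalyst's contents and switches to preparation mode.

The following state has $O(s)$ qubits and is exactly stationary:
$$
\omega'=\frac{\omega_{\rm run}+\kappa\sum_{i=0}^{n-1}[{\rm prep},i]\otimes\zeta^{\otimes i}}{1+\kappa n},\qquad 
\omega_{\rm run}=\sum_{t\ge0}\kappa(1-\kappa)^t(\mathcal R\Gamma)^t(\xi).
$$
Indeed, $\omega_{\rm run}=(1-\kappa)\mathcal R\Gamma(\omega_{\rm run})+\kappa\xi$, and the preparation terms advance by one step.

Contractivity of the trace distance gives $\Delta((\mathcal R\Gamma)^t(\xi),\omega)\le(t+2)\delta$. Hence $\Delta(\omega_{\rm run},\omega)\le3\sqrt\delta$. It follows that $\omega'$ and the joint output state are within $O(s\sqrt\delta)$ of their original counterparts. The error conditioned on success is also $O(s\sqrt\delta)$, because the original success probability is a fixed positive number.

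Both $\omega'$ and $\mathcal R(\omega)$ have length $O(s)$. Therefore $\bar L(\omega')\le\bar L(\omega)+O(s^2\sqrt\delta)$. Taking $s$ to be a sufficiently large multiple of $\log(1/\varepsilon)$ completes the proof. ∎

### 4.4 Proof of Theorem 6 and Corollary 7

As in Refs. [3, 4], we compare the source with a free state. Let $\pi$ be the maximally mixed state on the space of $\zeta$, and put $\lambda=(d\lambda_{\min})^k$. Then $\lambda\pi\le\zeta\le d^k\pi$. Run $l$ rounds starting from $\omega$, with inputs all equal to $\zeta$ or all equal to $\pi$. Every event satisfies
$$
\lambda^l\Pr\nolimits_\pi\le\Pr\nolimits_\zeta\le d^{kl}\Pr\nolimits_\pi . \tag{6}
$$

*Part 1.* For large $\beta$, the effect $F=(\phi+\beta I)/(1+\beta)$ is a nonnegative combination of products of single-qubit Pauli eigenprojectors. Conditioning on $F$ therefore preserves free states in both settings. Moreover $F\ge\phi$, and there is $\gamma<1$ with $\operatorname{Tr}[F\sigma]\le\gamma$ for all free $\sigma$.

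Define a test on the catalyst as follows. Run $l$ rounds with input $\pi$, and accept if every round succeeds and every output passes $F$. A free catalyst is accepted with probability at most $\gamma^l$.

Put $\delta=1-p+\varepsilon$. By stationarity, a union bound and Eq. (6), $\omega$ is rejected with probability at most $l\delta\lambda^{-l}$. This is at most $1/2$ whenever $l\le\log(1/(2\delta))/\log(2/\lambda)$. For every such $l$, data processing gives
$$\mathfrak D(\omega)\ge\tfrac l2\log(1/\gamma)-1 .$$

*Part 2.* Choose a finite state within $1/4$ of $\omega$. It is at most $D$ times a maximally mixed state, for some finite $D$. Choose $u$ with $D\gamma^u\le1/4$.

Consider the event that at least $u$ rounds succeed and the first $u$ outputs pass $F$. With input $\pi$, it has probability at most $\gamma^u$ for a free catalyst. It therefore has probability at most $1/2$ for $\omega$, for every $l$.

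With input $\zeta$, Eq. (2) makes the rounds independent and all outputs pass. Applying Eq. (6) to the complementary event gives
$$\lambda^l/2\le(l+1)^u(1-p)^{l-u}.$$
Letting $l\to\infty$ yields $1-p\ge\lambda$.

*Part 3.* Let the catalyst have $s$ qubits per party, and put $l=\lceil2(s+1)/p\rceil$. With input $\zeta$, at least $pl/2$ rounds succeed with probability at least $p/2$. Some output fails the projection onto $\Phi$ with probability at most $l\varepsilon$.

With input $\pi$, the outputs have Schmidt number at most $2^s$, conditioned on any sequence of flags. So $u\ge s+1$ outputs all pass with probability at most $2^{s-u}\le1/2$. Equation (6) now gives
$$l\varepsilon\ge\tfrac p4(\lambda d^{-k})^l,$$
which proves the claim.

*Corollary 7.* The lower bounds follow from Part 1 and Eq. (1). If $f\ge\varepsilon$, apply Theorem 3 with failure probability $f/2$, and then Theorem 5 with accuracy $\varepsilon/2$. If $f<\varepsilon$, use the first case to get failure probability and error at most $\varepsilon/2$. Then output a free state in place of announcing failure. ∎

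### 4.5 Proof of Theorem 9

The idea is that a Clifford circuit with a finite catalyst can make only a bounded number of informative measurements per round. There must then be a range of amplitudes that it rarely probes. We cut the catalyst at that range and reduce to a short one.

The *corank* of a Pauli stabilizer group is the number of qubits minus the number of independent generators. For the full stabilizer group of a pure state it is the stabilizer nullity, which Clifford unitaries and Pauli projections cannot increase [22].

Let $\zeta$ have $a$ qubits and let the catalyst have $s$ qubits. Take $\pi$ and $\lambda$ as in Sec. 4.4. Put $a'=a+2$, $J=\lceil128a'/p^2\rceil$ and $\eta_0=1/2$. For $0\le j<J$ define
$$
t_j=\Big\lceil\frac{128L_0}{p\eta_j^2}\Big\rceil,\qquad l_j=\Big\lceil\frac{5t_j}p\Big\rceil,\qquad \kappa_j=\frac{p\eta_j^2}{256}(\lambda2^{-a})^{l_j},\qquad\eta_{j+1}=\frac{\kappa_j}{2a'l_j}.
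$$
Set $\varepsilon_0=\min_j\kappa_j/(400l_j)$. Suppose that a protocol as in the theorem has error $\varepsilon\le\varepsilon_0$.

**Counting measurements.** Run $N\ge s$ rounds, where $N$ is a multiple of every $l_j$. Supply all ancillas in $|0\rangle$ at the start. Replace each discard by a measurement and a reset to $|0\rangle$. Call a qubit *live* if it has entered the circuit and has not been emitted as an output. Between rounds, all live qubits outside the catalyst are in $|0\rangle$.

Purify the catalyst and the inputs with reference systems. Conditioned on the record of outcomes, the global state $\psi$ is then pure. Define the *depth* of a measurement of the Pauli operator $P$ as
$$\min_Q\|Q\psi-\psi\|,$$
where $Q$ ranges over signed Hermitian Paulis on live qubits that anticommute with $P$. Call the measurement *active* if its outcome is uncertain and its depth is positive.

Consider the corank of the group of live Paulis that fix $\psi$. It starts at most $s$ and is never negative. It rises by at most $a$ at an input and by at most $1$ at an output. No other step raises it. An active measurement commutes with this group and enlarges it, so it lowers the corank. There are thus at most $s+(a+1)N\le a'N$ active measurements.

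Let $n$ count the active measurements, and let $n_j$ count those with depth in $(\eta_{j+1},\eta_j]$. For some $j$ we have $\mathbb E[n+Jn_j]\le2a'N$. Hence there is a window of $l=l_j$ consecutive rounds within which
$$
\mathbb E[n+Jn_j]\le2a'l . \tag{7}
$$
Fix this window, and write $t=t_j$, $\eta=\eta_j$, $\eta'=\eta_{j+1}$ and $\kappa=\kappa_j$.

**A modified circuit.** The record determines $\psi$, so the following changes within the window define another adaptive Clifford circuit.

* Skip each measurement whose outcome is certain, and record that outcome.
* Replace each measurement of depth at most $\eta'$ by a fair coin $\pm$ and the Clifford unitary $U_\pm=(Q\pm P)/\sqrt2$, where $Q$ attains the depth.
* Retain all other measurements, and abort on records that originally had probability zero.

The identity
$$
\frac{I\pm P}{2}\psi-\frac{U_\pm}{\sqrt2}\psi=\frac{\psi-Q\psi}2
$$
shows that one replacement changes the joint state of record and system by at most its depth in trace distance. By a hybrid argument and Eq. (7), the final states of the two circuits are within $2a'l\eta'=\kappa$.

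**Tracking approximate stabilizers.** At the start of the window, let $G$ be generated by the operators $Z$ on all live qubits except the first $t$ catalyst qubits. Conjugate $G$ by each unitary of the modified circuit. At each retained measurement, replace $G$ by its subgroup that commutes with the measured Pauli. Call this a *loss* if $G$ shrinks. Thus $G$ is a function of the record.

Let $\Pi_G$ project onto the space fixed by $G$. Let $u$ be the number of outputs emitted so far in the window. In the original circuit, consider
$$X=\|(I-\Pi_G)\psi\|^2,\qquad Y=\|(I-\phi^{\otimes u})\psi\|^2 .$$

Initially $\mathbb EX\le L_0/t$, by stationarity and Markov's inequality. The conditional mean of $X$ can increase only at a replaced active measurement, and then by at most $\eta'$. The process $Y$ is a submartingale with final mean at most $l\varepsilon$. Optional stopping and Eq. (7) show that each of the events
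$$\max X\ge\eta^2/4,\qquad \max Y\ge1/400,\qquad n_j>pl/4$$
has probability at most $p/16$. Also, the final value of $u$ is at least $pl/2$ with probability at least $p/2$. Call a record *good* if $u\ge pl/2$ at the end and none of the three events occurs. Good records have probability at least $p/4$.

Along a good record, every $Q\in G$ satisfies $\|Q\psi-\psi\|<\eta$ and $\langle Q\rangle>7/8$. Such a $Q$ acts trivially on the emitted outputs, since otherwise $\langle Q\rangle\le1/\sqrt2+2\sqrt Y<7/8$. So $Q$ is live, and every loss occurs at a measurement counted by $n_j$. A good record therefore has at most $pl/4$ losses.

**The contradiction.** Let $\mathsf A$ be the event that the record is good and a final measurement of $\Pi_G$ accepts. Let $\mathsf B\subseteq\mathsf A$ be the event that, in addition, the outputs fail the projection onto $\phi^{\otimes u}$. The two projections commute on good records. In the modified circuit,
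$$\Pr[\mathsf A]\ge p/8-\kappa\ge p/16,\qquad\Pr[\mathsf B]\le l\varepsilon+\kappa\le2\kappa .$$
Now keep the modified circuit fixed and feed it $\pi$ throughout the window. As in Eq. (6),
$$
\Pr\nolimits_\pi[\mathsf A]\ge2^{-al}p/16,\qquad\Pr\nolimits_\pi[\mathsf B]\le2\kappa\lambda^{-l}. \tag{8}
$$

For a good record, let $K$ be the Kraus operator of the window. By construction $\Pi_GK=K\Pi_{G_0}$, where $G_0$ is a subgroup of the initial group with corank at most $t+pl/4<u$. The inputs $\pi$ are mixtures of stabilizer states. So the state conditioned on this record and on $\Pi_G$ is a mixture of pure states of nullity less than $u$.

After measuring all other qubits, the state of the $u$ outputs is a mixture of pure states, each fixed by a nontrivial Pauli operator. Each of these has overlap at most $(1+1/\sqrt2)/2<6/7$ with $\phi^{\otimes u}$. Thus $\Pr_\pi[\mathsf B]\ge\Pr_\pi[\mathsf A]/7$. Equation (8) then gives $\kappa\ge p(\lambda2^{-a})^l/224$, which contradicts the definition of $\kappa$. ∎

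## References

[1] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, Mixed-state entanglement and quantum error correction, Phys. Rev. A 54, 3824 (1996).

[2] S. Bravyi and A. Kitaev, Universal quantum computation with ideal Clifford gates and noisy ancillas, Phys. Rev. A 71, 022316 (2005).

[3] A. Kent, Entangled mixed states and local purification, Phys. Rev. Lett. 81, 2839 (1998).

[4] K. Fang and Z.-W. Liu, No-go theorems for quantum resource purification, Phys. Rev. Lett. 125, 060405 (2020).

[5] K. Fang and Z.-W. Liu, One-shot distillation with constant overhead using catalysts, Nat. Commun. 17, 6010 (2026), arXiv:2410.14547.

[6] R. Duan, Y. Feng, X. Li and M. Ying, Multiple-copy entanglement transformation and entanglement catalysis, Phys. Rev. A 71, 042319 (2005).

[7] A. Wills, M.-H. Hsieh and H. Yamasaki, Constant-overhead magic state distillation, arXiv:2408.07764.

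[8] R. Rubboli and M. Tomamichel, Fundamental limits on correlated catalytic state transformations, Phys. Rev. Lett. 129, 120506 (2022).

[9] P. Masajada, A. Philip and A. Streltsov, Correlated catalysis removes the strong converse for entanglement distillation, arXiv:2611.03148.

[10] Sharp rank costs of sharing entanglement catalysts, arXiv:2612.50162.

[11] A. Zang, X. Chen, E. Chitambar, M. Suchara and T. Zhong, Universality of entanglement purification, arXiv:2612.06288.

[12] J. Ao, A. Philip and A. Streltsov, Equivalence of correlated catalytic and marginal asymptotic transformations in quantum resource theories, arXiv:2611.06573.

[13] B. Schumacher and M. D. Westmoreland, Indeterminate-length quantum coding, Phys. Rev. A 64, 042304 (2001).

[14] H. Barnum, C. Crépeau, D. Gottesman, A. Smith and A. Tapp, Authentication of quantum messages, Proc. FOCS (2002).

[15] A. M. Childs and N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, Quantum Inf. Comput. 12, 901 (2012).

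[16] J. I. Cirac, W. Dür, B. Kraus and M. Lewenstein, Entangling operations and their implementation using a small amount of entanglement, Phys. Rev. Lett. 86, 544 (2001).

[17] W. van Dam and P. Hayden, Universal entanglement transformations without communication, Phys. Rev. A 67, 060302 (2003).

[18] G. Aubrun and I. Nechita, Catalytic majorization and $\ell_p$ norms, Commun. Math. Phys. 278, 133 (2008).

[19] M. A. Nielsen, Conditions for a class of entanglement transformations, Phys. Rev. Lett. 83, 436 (1999).

[20] F. G. S. L. Brandão and M. B. Plenio, Entanglement theory and the second law of thermodynamics, Nat. Phys. 4, 873 (2008).

[21] M. Piani, Relative entropy of entanglement and restricted measurements, Phys. Rev. Lett. 103, 160504 (2009).

[22] M. Beverland, E. Campbell, M. Howard and V. Kliuchnikov, Lower bounds on the non-Clifford resources for quantum computations, Quantum Sci. Technol. 5, 035009 (2020).
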